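\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Deep and Vector-Valued Sprecher Networks: \\ Universality at and below Width $2n+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
H\"agg, Kohn, Marchetti and Shapiro observed that a Sprecher Network (SN) with one hidden layer of width $2n+1$ represents every continuous scalar function of $n$ variables. They conjectured that vector-valued and deep SNs are universal approximators. We prove both conjectures with hidden width $2n+1$, for every depth and every number $m$ of outputs. We then show that depth allows narrower networks: with $6n+3$ hidden layers, width $\lfloor 3n/2\rfloor+m$ suffices. No SN whose first hidden layer has width less than $n$ is universal.

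We also extend exact representation to vector-valued functions. Width $m+O(n\log(2+m/n))$ suffices at every depth, and width $\max(n,m)+n+1$ suffices at large depth. For $n\ge2$, width $\max(n,m)$ is necessary. Thus the width needed for exact representation grows linearly with the number of outputs, while the width needed for approximation stays bounded. None of the constructions uses lateral mixing, residual connections or normalization.
\end{abstract}

\section{Introduction and historical background}
Kolmogorov and Arnold \cite{arnold,kolmogorov} showed that addition and continuous functions of one variable generate all continuous functions on the cube $[0,1]^n$. Kolmogorov's formula has $2n+1$ terms, and its inner functions are monotone and independent of the target. Sternfeld \cite{sternfeld} proved that, for $n\ge2$, no fixed family of inner functions achieves this with fewer terms.

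\vspace{1mm}
\textbf{Sprecher's formula as a network.} Following Lorentz \cite{lorentz}, Sprecher \cite{sprecher} reduced the formula to one monotone inner function and one outer function:
\begin{equation}\label{eq:sprecher}
f(x)=\sum_{q=0}^{2n}\Phi\Bigl(\sum_{i=1}^{n}\lambda_i\,\phi(x_i+\eta q)+q\Bigr).
\end{equation}
H\"agg, Kohn, Marchetti and Shapiro \cite{hkms} regard the vector of summands as one block, and call compositions of such blocks \emph{Sprecher Networks} (SNs). Their universality theorem \cite[Theorem~1]{hkms} is \eqref{eq:sprecher} in this language. It covers one hidden layer and one output.

\vspace{1mm}
\textbf{From one block to many.} The remaining cases are left open in \cite{hkms}. Conjecture~1 there asserts universal approximation of vector-valued functions by one hidden block, of some width $d_1\ge 2n+1$, followed by an output block. Conjecture~2 asserts universal approximation at every depth for sufficiently large widths, and suggests the exponentially growing sequence $d_\ell\ge2d_{\ell-1}+1$.

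Two features of the architecture matter when the width is small. First, all outputs of a block read a given channel through monotone functions and with the same sign. Hence different outputs cannot simply apply their own Kolmogorov outer functions to common channels. Second, each channel of the first block applies the same function to all input coordinates. Hence the usual first step in building a narrow network, copying the input into $n$ channels, is unavailable.

\vspace{1mm}
\textbf{Related work.} Universality is well understood for architectures without these constraints. Ismailov \cite{ismailov} characterizes it for Kolmogorov--Arnold Networks \cite{liu} of unrestricted width whose edge functions are affine or equal to one fixed function. Hanin and Sellke \cite{hanin} and Kidger and Lyons \cite{kidger} treat narrow perceptrons of unrestricted depth, and Chu and Weinkove \cite{chu} give recent topological lower bounds for them. Cheng, Wang and Wang \cite{cheng} obtain scalar universality with $n+1$ hidden neurons, using unrestricted weight matrices and a discontinuous activation. These results do not apply to SNs, and we know of no earlier proof of the two conjectures.

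\subsection{Width comparison with the single-layer theorem}
Table~\ref{tab:widths} lists the widths obtained here. For scalar functions of $n\ge2$ variables, the approximation width $\lfloor3n/2\rfloor+1$ is strictly smaller than Sprecher's $2n+1$.

\begin{table}[ht]
\centering
\small
\caption{Hidden widths of SNs with $n\ge2$ inputs, $m$ outputs and $L$ hidden layers.}
\label{tab:widths}
\begin{tabular}{@{}llllll@{}}
\toprule
Result & Type & Outputs & Depth & Sufficient width & Necessary width\\
\midrule
\cite[Theorem~1]{hkms} & exact & $m=1$ & $L=1$ & $2n+1$ & \\
\midrule
Theorem~\ref{thm:approx}(a) & approximate & any & any & $2n+1$ & $n$\\
Theorem~\ref{thm:approx}(b) & approximate & any & $L\ge6n+3$ & $\lfloor3n/2\rfloor+m$ & $n$\\
Theorem~\ref{thm:exact}(a) & exact & any & any & $m+O(n\log(2+m/n))$ & $\max(n,m)$\\
Theorem~\ref{thm:exact}(b) & exact & any & $L\ge(2n+3)(n+m)$ & $\max(n,m)+n+1$ & $\max(n,m)$\\
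\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:overview} states the theorems, and Section~\ref{sec:core} collects the basic constructions. Approximation is treated in Sections~\ref{sec:at} and~\ref{sec:below}, exact representation in Section~\ref{sec:exact}, and the lower bounds in Section~\ref{sec:lower}.

\section{Setting and overview of the results}\label{sec:overview}
Write $I=[0,1]$. Unless stated otherwise, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the corresponding uniform norm. Logarithms are natural. A function given on a compact interval is extended to $\R$ by its endpoint values.

\begin{definition}[Sprecher Networks \cite{hkms}]
A \emph{Sprecher block} is a map $B:\R^{d}\to\R^{d'}$ of the form
\[
B(z)_q=\Phi\Bigl(\sum_i\lambda_i\,\phi(z_i+\eta q)+q\Bigr),\qquad q=0,\dots,d'-1,
\]
where $\phi:\R\to[0,1]$ is continuous and nondecreasing, $\Phi:\R\to\R$ is continuous, $\lambda\in\R^d$ and $\eta\in\R$. An SN with architecture $n\to[d_1,\dots,d_L]\to m$ composes $L$ blocks with output dimensions $d_1,\dots,d_L$. If $m=1$, the last $d_L$ values are summed. If $m>1$, a further block maps them to $\R^m$.
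\end{definition}

We call an architecture \emph{universal} if its networks are dense in $C(I^n,\R^m)$, and \emph{exactly universal} if they exhaust this space.

\begin{theorem}[Universality of deep and vector-valued SNs]\label{thm:approx}
Let $n,m,L\ge1$. The architecture $n\to[d_1,\dots,d_L]\to m$ is universal in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $d_\ell\ge2n+1$ for all $\ell$;
\item $d_\ell\ge\lfloor3n/2\rfloor+m$ for all $\ell$, and $L\ge6n+3$.
\end{enumerate}
It is not universal if $d_1<n$.
\end{theorem}

\begin{remark}[Splines and the two conjectures]
A network depends continuously on its univariate functions under locally uniform convergence, and piecewise-linear interpolation preserves monotonicity. The approximating networks may therefore be built from piecewise-linear splines on uniform grids. In particular, part (a) proves Conjectures~1 and~2 of \cite{hkms}, the first at the smallest width that its statement allows.
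\end{remark}

\begin{theorem}[Exact representation]\label{thm:exact}
There is an absolute constant $C$ such that, for all $n,m,L\ge1$, the architecture $n\to[d_1,\dots,d_L]\to m$ is exactly universal in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $d_\ell\ge\min\bigl\{m(2n+1),\ m+\lceil Cn\log(2+m/n)\rceil\bigr\}$ for all $\ell$;
\item $d_\ell\ge\max(n,m)+n+1$ for all $\ell$, and $L\ge(2n+3)(n+m)$.
\end{enumerate}
It is not exactly universal if $n\ge2$ and $d_L<m$.
\end{theorem}

The case $m=L=1$ of part (a) recovers \cite[Theorem~1]{hkms}. Combining the bounds gives the following.

\begin{corollary}[The width of exact representation]
Let $n\ge2$. At every depth, the least common hidden width of an exactly universal architecture is $\Theta(n+m)$, with absolute constants, and it is $(1+o(1))m$ as $m/n\to\infty$. Width $2n+1$ is exactly universal at large depth if $m\le n$, and at no depth if $m>2n+1$.
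\end{corollary}

\section{Core architectural lemmas}\label{sec:core}
We first show that parameter sharing can be largely undone after the first block.

\begin{definition}[Monotone layers]
A \emph{monotone layer} is a map
\[
T(z)_q=g_q\Bigl(\sum_i\psi_{qi}(z_i)\Bigr),
\]
where each $g_q$ is continuous and each $\psi_{qi}$ is continuous and nondecreasing. Its \emph{width} is its number of outputs. It is \emph{tied} if $\psi_{qi}=\nu_i\psi_q$ for some weights $\nu_i>0$ and functions $\psi_q$.
\end{definition}

The next proof uses the device of Lorentz and Sprecher of storing several functions on disjoint intervals.

\begin{lemma}[Untying]\label{lem:untie}
Let $T_1,\dots,T_k$ be composable monotone layers, with $T_1$ tied. On $I^n$, the map $T_k\circ\dots\circ T_1$ equals a composition of $k$ Sprecher blocks with the same widths.
\end{lemma}

\begin{proof}
Let $R>0$ bound the absolute values of all layer outputs for inputs in $I^n$, and put $A=3R$. Whenever a layer other than the last outputs $z_q$, we make the corresponding block output $z_q+Aq$.

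Consider a layer after the first, with inputs $z_0,\dots,z_{d-1}$, and put $\eta=Ad$. The intervals $[-R,R]+Ai+\eta q$ are pairwise disjoint. Hence there are constants $b_{qi}$ and a bounded continuous nondecreasing function $\tilde\phi$ with
\[
\tilde\phi(t+Ai+\eta q)=\psi_{qi}(t)+b_{qi}\qquad(|t|\le R).
\]
Compose $\tilde\phi$ with an increasing affine map to obtain $\phi:\R\to[0,1]$, and put $\lambda_i=1/(2d)$. The argument of $\Phi$ in channel $q$ is then an invertible affine function of $\sum_i\psi_{qi}(z_i)$, and it lies in $[q,q+\frac12]$. These intervals are disjoint, so a single continuous $\Phi$ produces the required output in every channel.

For the first layer, take $\eta=2$, $\tilde\phi(t+2q)=\psi_q(t)+b_q$ for $t\in I$, and $\lambda_i=\nu_i/(2\sum_j\nu_j)$. The rest of the argument is the same.
\end{proof}

It therefore suffices to construct monotone layers of which the first is tied. Identity maps and coordinate projections are monotone layers, and zero channels can be added to any layer. We use this to increase depths and widths without further comment.

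Fix a transcendental number $\theta>0$. The following moment argument goes back to Prony.

\begin{lemma}[Encoding by moments]\label{lem:moments}
For every $j\ge1$, the map
\[
p^{(j)}(x)=\Bigl(\sum_{i=1}^j\theta^{i-1}x_i^k\Bigr)_{k=1}^{2j-1}
\]
is injective on $I^j$.
\end{lemma}

\begin{proof}
Suppose $p^{(j)}(x)=p^{(j)}(x')$. The signed measure $\sum_i\theta^{i-1}(\delta_{x_i}-\delta_{x_i'})$ has at most $2j$ atoms and annihilates all polynomials of degree at most $2j-1$. By Lagrange interpolation it is zero. The powers of $\theta$ are rationally independent, so $\{i:x_i=t\}=\{i:x_i'=t\}$ for every $t$.
\end{proof}

We use Kolmogorov's theorem \cite{kolmogorov} in the following form, which follows from the version on a cube by rescaling and Tietze extension. For compact $Y\subset\R^k$, there are continuous nondecreasing functions $\psi_{ri}$ such that every continuous $F:Y\to\R$ can be written, with continuous $G_r$, as
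\begin{equation}\label{eq:kst}
F=\sum_{r=0}^{2k}G_r\circ\sigma_r,\qquad\sigma_r(y)=\sum_{i=1}^k\psi_{ri}(y_i).
\end{equation}
The next lemma adds these terms one at a time. It is a monotone version of the register construction of \cite{kidger}.

\begin{lemma}[Accumulation]\label{lem:acc}
Let $Y\subset\R^k$ be compact and let $F:Y\to\R^m$ be continuous.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The map $y\mapsto(y,F(y))$ is a uniform limit on $Y$ of compositions of $4k+2$ monotone layers of width $k+m$.
\item If $m=1$, it equals a composition of $2k+2$ monotone layers of width at most $k+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply \eqref{eq:kst} to each component, so that $G_r:\R\to\R^m$. At the cost of an arbitrarily small error, we may assume that each $G_r$ is Lipschitz. By adding a small multiple of $t$, we may also assume that each $\psi_{r1}$ is an increasing homeomorphism of $\R$.

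Fix $r$ and drop it from the notation. It suffices to realize $(y,b)\mapsto(y,b+G(\sigma(y)))$ with two layers, the first step being the case $b=0$. Let $K$ be a Lipschitz constant of $G$. The first layer outputs
\[
\sigma=\sum_i\psi_i(y_i),\qquad z_i=-y_i\quad(2\le i\le k),\qquad b_j'=-\Bigl(b_j+K\sum_i\psi_i(y_i)\Bigr)\quad(1\le j\le m).
\]
The second layer outputs
\[
y_1=\psi_1^{-1}\Bigl(\sigma-\sum_{i\ge2}\psi_i(-z_i)\Bigr),\qquad y_i=-z_i,\qquad b_j+G_j(\sigma)=-\bigl(b_j'+K\sigma-G_j(\sigma)\bigr).
\]
Both layers are monotone, because $t\mapsto-\psi_i(-t)$ and $t\mapsto Kt-G_j(t)$ are nondecreasing.

(ii) Start with $y\mapsto(y,0,G_0(\sigma_0(y)))$. For $r=1,\dots,2k$, apply $(y,b,z)\mapsto(y,b+z,G_r(\sigma_r(y)))$. Finish with $(y,b,z)\mapsto(y,b+z)$.
\end{proof}

\section{Universality at Sprecher's width}\label{sec:at}
Suppose that the hidden channels satisfy a relation $\sum_r\mu_rh_r=0$ with all $\mu_r>0$. Adding a large multiple of this relation makes any Lipschitz readout monotone without changing its value. We therefore look for $2n+1$ inner sums that are linearly dependent and still suffice for approximation.

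\subsection{Staircase inner functions}
Let $\mathcal M$ be the complete metric space of continuous nondecreasing functions $I\to I$, with the uniform metric. For $\psi\in\mathcal M^N$, define $s=s^\psi:I^n\to\R^N$ by
\[
s_r(x)=\sum_{i=1}^n\theta^{i-1}\psi_r(x_i).
\]
Let $V$ be the rational span of $1,\theta,\dots,\theta^{n-1}$. Call $\psi$ a \emph{$\delta$-staircase} if, for each $r$, there is a finite family $\mathcal Q_r$ of disjoint closed boxes in $I^n$, each of diameter less than $\delta$, such that:
\begin{itemize}
\item $s_r$ is constant on each box of $\mathcal Q_r$, and these constants are distinct elements of $V$;
\item every $x\in I^n$ lies in a box of $\mathcal Q_r$ for all but at most $n$ indices $r$.
\end{itemize}
The following is Kolmogorov's construction, in the form used by Hedberg \cite{hedberg} and Kahane \cite{kahane}.

\begin{lemma}[Density of staircases]\label{lem:stairs}
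For every $\delta>0$, the $\delta$-staircases are dense in $\mathcal M^N$.
\end{lemma}

\begin{proof}
Let $K$ be large. For each $r$, remove from $I$ the open intervals $((j-1)/K,j/K)$ with $j\equiv r\pmod N$. What remains is a finite union of disjoint closed intervals, possibly points, of length less than $N/K$. Give these intervals strictly increasing rational values in $I$ close to the values of a prescribed $\psi_r\in\mathcal M$, and interpolate linearly. For large $K$, the result can be made arbitrarily close to $\psi_r$.

Let $\mathcal Q_r$ consist of the $n$-fold products of these intervals. The first property follows from the rational independence of the powers of $\theta$. The second holds because each coordinate of $x$ is removed for at most one $r$.
\end{proof}

\subsection{Superpositions with a linear relation}
With only $2n$ free inner sums, Kolmogorov's majority count can end in a tie between $n$ correct terms and $n$ wrong ones. We confine the ties to a neighborhood of a finite set, and break them with a dependent term of weight one half.

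Put $\mu_r=\theta^{nr}$, and define linear forms on $\R^{2n}$ by
\[
\pi_r(y)=y_r\quad(1\le r\le2n),\qquad\pi_0(y)=\sum_{r=1}^{2n}\mu_ry_r.
\]
Let $\mathcal R$ be the vector space of maps $\sum_{r=0}^{2n}g_r\circ\pi_r$ with $g_r:\R\to\R^m$ continuous.

\begin{lemma}[Breaking ties]\label{lem:ties}
Let $\rho=1-1/(4n+2)$ and $\psi\in\mathcal M^{2n}$. Let $F:\R^{2n}\to\R^m$ be continuous, with $|F|<M$ on $s^\psi(I^n)$. Then every neighborhood of $\psi$ contains a $\psi'$ for which some $G\in\mathcal R$ satisfies $|F-G|<\rho M$ on $s^{\psi'}(I^n)$.
\end{lemma}

\begin{proof}
Choose $M'<M$ with $|F|<M'$ on $s^\psi(I^n)$, and $\kappa>0$ with $\rho M'+\kappa<\rho M$. Take a $\delta$-staircase $\psi'$ close to $\psi$, and write $s'=s^{\psi'}$ and $Y=s'(I^n)$. The map $F\circ s'$ is uniformly close to the uniformly continuous map $F\circ s^\psi$. So, for small $\delta$ and $\psi'$ close enough, $|F|\le M'$ on $Y$, and $F\circ s'$ oscillates by less than $\kappa$ on every box.

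Let $E_r\subset V$ be the finite set of values of $s_r'$ on the boxes of $\mathcal Q_r$, and put
\[
P=Y\cap(E_1\times\dots\times E_{2n}).
\]
The numbers $\mu_r\theta^{i-1}$ are distinct powers of $\theta$. Hence $\pi_0$ is injective on $V^{2n}$, and in particular on the finite set $P$. Choose a continuous $g_0$ with $|g_0|\le M'$ and $g_0\circ\pi_0=F$ on $P$. By compactness of $Y$, there is $\tau>0$ such that
\begin{equation}\label{eq:near}
y\in Y\ \text{ and }\ \max_{1\le r\le 2n}\dist(y_r,E_r)\le\tau\quad\Longrightarrow\quad|g_0(\pi_0(y))-F(y)|<\kappa.
\end{equation}

Pick a point $x_Q$ in each box $Q$. For $r\ge1$, choose a continuous $g_r$ with $|g_r|\le M'$ that vanishes at distance at least $\tau$ from $E_r$ and satisfies
\[
g_r(s_r'(x_Q))=F(s'(x_Q))\qquad(Q\in\mathcal Q_r).
\]
Define
\[
G=\frac1{2n+1}\Bigl(\frac12\,g_0\circ\pi_0+\sum_{r=1}^{2n}g_r\circ\pi_r\Bigr).
\]

Fix $y=s'(x)$. Give the index $0$ weight $\frac12$ and every other index weight $1$. Call $r$ \emph{correct} if $|g_r(\pi_r(y))-F(y)|<\kappa$, and \emph{wrong} if it is not correct and $g_r(\pi_r(y))\ne0$. Let $a$ and $b$ be the total weights of the correct and the wrong indices. There are at least $n$ indices $r\ge1$ for which $x$ lies in a box of $\mathcal Q_r$. Each of them is correct and has $y_r\in E_r$. There are now two cases.
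\begin{itemize}
\item If the hypothesis of \eqref{eq:near} holds, then $0$ is also correct. Thus $a\ge n+\frac12$ and $b\le n$.
\item Otherwise some $r\ge1$ has $\dist(y_r,E_r)>\tau$. This index is not among the $n$ indices above, and it is not wrong because $g_r(y_r)=0$. Thus $a\ge n$ and $b\le(n-1)+\frac12$.
\end{itemize}
In both cases $a-b\ge\frac12$. Since $a\le2n+1$, we obtain
\[
|F(y)-G(y)|\le\Bigl(1-\frac a{2n+1}\Bigr)M'+\frac b{2n+1}M'+\kappa\le\rho M'+\kappa<\rho M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(a)]
Let $f\in C(I^n,\R^m)$ and $\varepsilon>0$. Start with $\psi_r(t)=t^r$ for $1\le r\le2n$. By Lemma~\ref{lem:moments}, $s^\psi$ is injective. By Tietze's theorem, $f=F\circ s^\psi$ for some continuous $F:\R^{2n}\to\R^m$.

Choose $M>\|f\|$ and $k$ with $\rho^kM<\varepsilon/2$. Apply Lemma~\ref{lem:ties} $k$ times, each time to the current remainder and the current inner functions. Taking the perturbations small enough, we obtain $\psi'\in\mathcal M^{2n}$ and $G=\sum_rg_r\circ\pi_r\in\mathcal R$ such that, with $s'=s^{\psi'}$,
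\[
\|f-F\circ s'\|<\varepsilon/2,\qquad\|F\circ s'-G\circ s'\|<\varepsilon/2.
\]
Hence $\|f-G\circ s'\|<\varepsilon$. This inequality is strict, so we may assume that every $g_r$ is Lipschitz.

Put $\psi_0'=\sum_{r\ge1}\mu_r\psi_r'$, which is nondecreasing. Then
\[
\pi_r(s'(x))=\sum_i\theta^{i-1}\psi_r'(x_i)\qquad(0\le r\le2n).
\]
If $m=1$, this already exhibits $G\circ s'$ as the sum of the outputs of a tied layer of width $2n+1$.

If $m>1$, use the tied layer with outputs $h_0=-\pi_0\circ s'$ and $h_r=s_r'$ for $r\ge1$. As $\mu_0=1$, these satisfy $\sum_{r=0}^{2n}\mu_rh_r=0$. After replacing $g_0(t)$ by $g_0(-t)$, the $j$-th component of $G\circ s'$ is
\[
\sum_{r=0}^{2n}g_{r,j}(h_r)=\sum_{r=0}^{2n}\bigl(g_{r,j}(h_r)+K\mu_rh_r\bigr)
\]
for any $K$. For large $K$, every summand on the right is a nondecreasing function of $h_r$. The output map is therefore a monotone layer, and Lemma~\ref{lem:untie} completes the proof.
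\end{proof}

\section{Universality below Sprecher's width}\label{sec:below}
For approximation, the first layer need only separate points that are not close together. We construct a tied layer of width $\lfloor3n/2\rfloor$ with this property. Its inner functions oscillate at $n-1$ different scales, and its weights are chosen so that different variables probe different scales.

\subsection{Closed curves with independent tangents}
Circles in complementary planes give $k$ closed curves in $\R^{2k}$ whose tangents are always linearly independent. The saving below comes from fitting two curves into $\R^3$. This is akin to the existence of skew loops, which are closed space curves without parallel tangents; see \cite{ghomi}.

\begin{lemma}[Independent tangents]\label{lem:curves}
For every $k\ge1$, there are $1$-periodic $C^1$ curves $H_1,\dots,H_k:\R\to\R^{\lceil3k/2\rceil}$ such that $H_1'(t_1),\dots,H_k'(t_k)$ are linearly independent for all $t_1,\dots,t_k$.
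\end{lemma}

\begin{proof}
A circle settles $k=1$. By taking direct sums, it suffices to treat $k=2$. Let $X\subset\R^3$ be the union of the three segments joining $e=(1,0,0)$ to
\[
u_+=(-1,2,1),\qquad u_-=(-1,2,-1),\qquad u_0=(1,-3,0).
\]
Note that $0\notin X$. The four vectors span $\R^3$ and satisfy $2e+3u_++3u_-+4u_0=0$, so every vector is a nonnegative combination of them. Take a continuous loop in $X$ that visits all four points. By inserting pauses at these points, we can make its integral zero. Rescale it to have period $1$, and let $H_1$ be a primitive. Put $H_2=JH_1$, where $J(a,b,c)=(-b,a,c)$.

It remains to check that no vector of $X$ is proportional to a vector of $JX$. The vectors with third coordinate zero are $(1,-a,0)\in X$ and $(b,1,0)\in JX$, with $0\le a,b\le3$. These are independent because $1+ab>0$. Divide each remaining vector by its third coordinate and keep the first two coordinates. This gives the sets
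\[
\pm\bigl([-1,\infty)\times\{2\}\bigr)\quad\text{for }X,\qquad\pm\bigl(\{-2\}\times[-1,\infty)\bigr)\quad\text{for }JX.
\]
A common point would have both coordinates in $\{-2,2\}$. Among such points, the first set contains only $\pm(2,2)$ and the second only $\pm(-2,2)$.
\end{proof}

\subsection{A narrow first layer}
Each step of the following induction is a one-dimensional convex integration in the sense of Gromov \cite{gromov}: it changes the tangents of a curve while barely moving its points.

\begin{prop}[Approximate encoding]\label{prop:encoder}
Let $d=\lfloor3n/2\rfloor$ and $0<\delta\le1$. There is a tied layer $S:I^n\to\R^d$ such that $S(x)\ne S(x')$ whenever $\max_i|x_i-x_i'|\ge\delta$.
\end{prop}

\begin{proof}
The case $n=1$ is trivial, so let $n\ge2$. Since $d-1=\lceil3(n-1)/2\rceil$, Lemma~\ref{lem:curves} provides curves $H_2,\dots,H_n$ in the hyperplane $\{0\}\times\R^{d-1}$. Write $c_i=H_i'$. By periodicity and compactness, there is $\sigma>0$ with
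\begin{equation}\label{eq:indep}
\Bigl|\sum_{i=2}^n\beta_ic_i(t_i)\Bigr|\ge\sigma\max_i|\beta_i|\qquad\text{for all }\beta_i,t_i\in\R.
\end{equation}
For $1\le j\le n$, let
\[
W_j=\Bigl\{\sum_{i=j+1}^n\beta_ic_i(t_i):\ \beta_i,t_i\in\R\Bigr\}.
\]
These sets are closed by \eqref{eq:indep} and periodicity, and $W_n=\{0\}$.

We show by induction on $j$ that there are weights $\nu_1,\dots,\nu_j>0$ and a $C^1$ curve $\gamma:I\to\R^d$, whose first coordinate is $t$, such that
\begin{equation}\label{eq:induction}
\sum_{i=1}^j\nu_i\bigl(\gamma(x_i)-\gamma(x_i')\bigr)\notin W_j\qquad\text{whenever }\max_{i\le j}|x_i-x_i'|\ge\delta.
\end{equation}
For $j=1$, take $\nu_1=1$ and $\gamma(t)=(t,0,\dots,0)$. The vector in \eqref{eq:induction} then has nonzero first coordinate, so it is not in $W_1$.

Assume \eqref{eq:induction} for $j-1$, and let $K$ be the compact set of vectors occurring in it. Put
\[
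\Delta=\dist(K,W_{j-1})>0,\qquad R=\max_{v\in K}|v|,\qquad\nu=\nu_1+\dots+\nu_{j-1}.
\]
Choose $0<\kappa\le\min(1,\sigma/2)$ with $\kappa\bigl(1+2(R+1)/\sigma\bigr)<\Delta$. Next choose $a>0$ with $\|\gamma'\|\le a\kappa/2$. Define
\[
\tilde\gamma(t)=\gamma(t)+\frac a\omega H_j(\omega t),
\]
where $\omega$ is so large that $2\nu\|\tilde\gamma-\gamma\|\le\kappa$. The first coordinate of $\tilde\gamma$ is still $t$, and $\tilde\gamma'(t)=\gamma'(t)+ac_j(\omega t)$. By uniform continuity of $c_j$, there is $0<\delta'<\delta$ such that, whenever $|t-t'|\le\delta'$,
\begin{equation}\label{eq:chord}
\tilde\gamma(t)-\tilde\gamma(t')=a(t-t')\bigl(c_j(\omega t)+\zeta\bigr)\quad\text{for some }\zeta\text{ with }|\zeta|\le\kappa.
\end{equation}
Finally, put $\nu_j=\nu/\delta'$.

Suppose that $\max_{i\le j}|x_i-x_i'|\ge\delta$ and that
\[
w=\sum_{i=1}^j\nu_i\bigl(\tilde\gamma(x_i)-\tilde\gamma(x_i')\bigr)\in W_j.
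\]
The first coordinate of $w$ vanishes, so $\nu_j|x_j-x_j'|\le\nu$, that is, $|x_j-x_j'|\le\delta'$. Consequently $\max_{i<j}|x_i-x_i'|\ge\delta$. By \eqref{eq:chord} and the choice of $\omega$,
\[
w=v+\zeta'+\beta\bigl(c_j(\omega x_j)+\zeta\bigr),\qquad v\in K,\quad|\zeta|,|\zeta'|\le\kappa,
\]
where $\beta=a\nu_j(x_j-x_j')$. The vector $w'=w-\beta c_j(\omega x_j)$ lies in $W_{j-1}$ and satisfies $|w'-v|\le\kappa(1+|\beta|)$. By \eqref{eq:indep},
\[
\sigma|\beta|\le|w'|\le R+1+\tfrac12\sigma|\beta|.
\]
Hence $|\beta|\le2(R+1)/\sigma$, and so $|w'-v|<\Delta$. This contradicts the definition of $\Delta$, and the induction is complete.

For $j=n$, statement \eqref{eq:induction} says that $S(x)=\sum_i\nu_i\gamma(x_i)$ has the required separation property. Add a large multiple of the first coordinate of $\gamma$ to each of its other coordinates. This invertible linear change preserves separation and makes all coordinates nondecreasing, so $S$ becomes a tied layer.
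\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(b)]
Given $f$ and $\varepsilon>0$, choose $\delta\in(0,1]$ such that $|f(x)-f(x')|<\varepsilon$ whenever $\max_i|x_i-x_i'|<\delta$. Take $S$ from Proposition~\ref{prop:encoder}. By compactness, there is $\tau>0$ such that $|S(x)-S(x')|<\tau$ implies $\max_i|x_i-x_i'|<\delta$.

Cover $Y=S(I^n)$ by finitely many open balls of radius $\tau$ with centers $S(x^{(k)})$, and let $(\chi_k)$ be a subordinate partition of unity on $Y$. Then $F=\sum_k\chi_kf(x^{(k)})$ satisfies $\|f-F\circ S\|<\varepsilon$.

Follow $S$ by the layers of Lemma~\ref{lem:acc}(i) for $F$. This uses $4d+3\le6n+3$ hidden layers of width at most $d+m$. If $m>1$, the output layer selects the last $m$ channels. If $m=1$, set the other outputs of the last hidden layer to zero before summing. Now apply Lemma~\ref{lem:untie}.
\end{proof}

\section{Exact representation of vector-valued functions}\label{sec:exact}
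In an exact representation we cannot replace the outer functions by Lipschitz ones, as we did in Section~\ref{sec:at}. Instead we place them in the hidden layers, where they are shared by all outputs.

\subsection{One hidden layer}
The next proposition extends the category proof of Hedberg and Kahane \cite{hedberg,kahane}. Their majority count is replaced by the condition known in compressed sensing as the null space property.

\begin{prop}[Shared outer functions]\label{prop:vector}
Let $v_1,\dots,v_N$ span $\R^m$. Suppose that, for some $\beta<\frac12$,
\begin{equation}\label{eq:nsp}
\sum_{r\in B}|\langle v_r,\xi\rangle|\le\beta\sum_{r=1}^N|\langle v_r,\xi\rangle|
\end{equation}
for all $\xi\in\R^m$ and all sets $B$ of at most $n$ indices. Then there is $\psi\in\mathcal M^N$ such that every $f\in C(I^n,\R^m)$ has the form
\[
f(x)=\sum_{r=1}^Ng_r\bigl(s^\psi_r(x)\bigr)\,v_r
\]
with continuous functions $g_r:\R\to\R$.
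\end{prop}

\begin{proof}
In this proof, equip $\R^m$ with the norm whose unit ball is $\sum_r[-1,1]v_r$, and let $\|\cdot\|$ be the corresponding uniform norm. The dual norm of $\xi$ is $\sum_r|\langle v_r,\xi\rangle|$. By \eqref{eq:nsp}, a combination of at most $n$ of the $v_r$ with coefficients in $[-1,1]$ therefore has norm at most $\beta$.

Choose $\kappa>0$ with $\rho:=2\beta+3\kappa<1$. For $\|f\|\le1$, let $U_f$ be the set of $\psi\in\mathcal M^N$ for which there are continuous $g_r:\R\to[-1,1]$ with
\[
\Bigl\|f-\sum_r(g_r\circ s_r^\psi)\,v_r\Bigr\|<2\beta+2\kappa.
\]
This set is open. We show that it contains all $\delta$-staircases for small $\delta$, and so is dense by Lemma~\ref{lem:stairs}.

A partition of unity gives continuous $t_r:I^n\to[-1,1]$ with $\|f-\sum_rt_rv_r\|<\kappa$. Let $\psi$ be a $\delta$-staircase, with $\delta$ so small that every $t_r$ oscillates by at most $\kappa$ on every box. Pick a point $x_Q$ in each $Q\in\mathcal Q_r$, and a continuous $g_r:\R\to[-1,1]$ with $g_r(s_r(x_Q))=t_r(x_Q)$. At any $x$, the difference $|t_r(x)-g_r(s_r(x))|$ is at most $\kappa$ for all but at most $n$ indices, and at most $2$ for those. The total error is thus less than $\kappa+\kappa+2\beta$, so $\psi\in U_f$.

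By Baire's theorem, some $\psi$ lies in $U_f$ for all $f$ in a countable dense subset of the unit ball. For this $\psi$ and every continuous $f$, density and scaling give $g_r$ with
\[
|g_r|\le\|f\|,\qquad\Bigl\|f-\sum_r(g_r\circ s_r^\psi)\,v_r\Bigr\|\le\rho\|f\|.
\]
Apply this to the successive remainders, and sum the resulting uniformly convergent series.
\end{proof}

To find suitable vectors we use the theorem of Kashin, Garnaev and Gluskin \cite{kashin,gg}. It states that there is an absolute constant $C_0\ge1$ such that, for $1\le k<N$, some subspace $E\subset\R^N$ of dimension $N-k$ satisfies
\begin{equation}\label{eq:kgg}
|y|\le C_0\sqrt{\frac{\log(eN/k)}k}\;\sum_{r=1}^N|y_r|\qquad(y\in E).
\end{equation}
The passage from \eqref{eq:kgg} to \eqref{eq:nsp} is standard; see \cite{kt}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Repeating each standard basis vector $2n+1$ times gives \eqref{eq:nsp} with $N=m(2n+1)$ and $\beta=n/(2n+1)$.

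For the other bound, put $C=27C_0^2$, $k=\lceil Cn\log(2+m/n)\rceil$ and $N=m+k$. Since $k\ge n$, we have $\log(eN/k)\le3\log(2+m/n)$. For $y\in E$ and any set $B$ of at most $n$ indices, \eqref{eq:kgg} gives
\[
\sum_{r\in B}|y_r|\le\sqrt n\,|y|\le\frac13\sum_{r=1}^N|y_r|.
\]
Identify $E$ with $\R^m$, and let the $v_r$ represent the coordinate functionals. They span $\R^m$ and satisfy \eqref{eq:nsp} with $\beta=\frac13$.

We next make all entries of the $v_r$ nonnegative. Condition \eqref{eq:nsp} is preserved by changing signs of the $v_r$ and by applying a common invertible linear map. Choose $\xi_0$ orthogonal to no nonzero $v_r$, and change signs so that $\langle v_r,\xi_0\rangle>0$ for all nonzero $v_r$. Take a basis $\xi_1,\dots,\xi_m$ of vectors sufficiently close to $\xi_0$, and replace $v_r$ by $(\langle v_r,\xi_j\rangle)_{j=1}^m$.

In Proposition~\ref{prop:vector}, the functions $h_r=g_r\circ s_r^\psi$ form a tied layer of width $N$, and $h\mapsto\sum_rh_rv_r$ is now a monotone layer. If $m=1$, absorb $v_r$ into $g_r$ and sum instead. Lemma~\ref{lem:untie} completes the proof.
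\end{proof}

\subsection{Many hidden layers}
\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
The first layer is the tied layer $p^{(n)}$ of Lemma~\ref{lem:moments}. We recover the coordinates of $x$ one at a time. Suppose that the current state is
\[
\bigl(p^{(j)}(x_1,\dots,x_j),\,x_{j+1},\dots,x_n\bigr),\qquad j\ge2.
\]
It has $n+j-1\le2n-1$ coordinates. By Lemma~\ref{lem:moments} and compactness, $z=-x_j$ is a continuous function of the $2j-1$ coordinates of $p^{(j)}$. Lemma~\ref{lem:acc}(ii), with the other channels copied, appends $z$ using $4j$ layers of width at most $2n+1$. One more layer forms $x_j=-z$ and
\[
p_k^{(j-1)}=p_k^{(j)}-\theta^{j-1}(-z)^k\qquad(1\le k\le2j-3),
\]
and copies $x_{j+1},\dots,x_n$. This layer is monotone, because $z\mapsto-(-z)^k$ is nondecreasing on $[-1,0]$.

Since $p^{(1)}=x_1$, the state equals $x$ after $1+\sum_{j=2}^n(4j+1)\le n(2n+3)$ layers. Now append $f_1(x),\dots,f_m(x)$ in turn by Lemma~\ref{lem:acc}(ii). This takes $m(2n+2)$ layers of width at most $n+m+1$. Read off the output as in the proof of Theorem~\ref{thm:approx}(b), and apply Lemma~\ref{lem:untie}.
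\end{proof}

\section{Lower bounds on the width}\label{sec:lower}
The two propositions of this section prove the negative assertions of Theorems~\ref{thm:approx} and~\ref{thm:exact}.

\subsection{The first hidden layer}
If $d_1<n$, each output of an SN is a function of a sum $\sum_i\gamma_i(x_i)$ of continuous curves in $\R^{n-1}$. We rule out universality by the Borsuk--Ulam theorem, which Wagstaff et al.\ \cite{wagstaff} used for the corresponding bound for functions on sets, where all the curves coincide.

\begin{prop}[First-layer obstruction]\label{prop:first}
Let $n\ge2$. There is $f\in C(I^n,\R)$ such that $\|f-F\circ S\|\ge1$ for every function $F:\R^{n-1}\to\R$ and every map $S(x)=\sum_i\gamma_i(x_i)$ with continuous $\gamma_i:I\to\R^{n-1}$.
\end{prop}

\begin{proof}
Rescale the domain to $[-2,n+2]^n$. Put $f(x)=|x|^2$ on $[-2,2]^n$. For distinct $i,k\in\{1,\dots,n\}$, put $f(x)=x_k$ on the set
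\[
\{x:\ x_i=k+2,\ |x_l|\le2\text{ for all }l\ne i\}.
\]
All these sets are closed and pairwise disjoint, so $f$ extends continuously. It suffices to find two points where $S$ agrees and $f$ differs by at least $2$.

For $z$ on the boundary of $[-2,2]^n$, define
\[
a_i=\max(-1,\min(1,z_i)),\qquad w=z-a,\qquad x^\pm=a_1a\pm w.
\]
Then $\max_i|w_i|=1$ and $x^\pm\in[-2,2]^n$. Replacing $z$ by $-z$ exchanges $x^+$ and $x^-$. Hence $z\mapsto S(x^+)-S(x^-)$ is a continuous odd map from an $(n-1)$-sphere to $\R^{n-1}$. By the Borsuk--Ulam theorem, it vanishes at some $z$.

If all $w_i\ne0$ at this $z$, then $a_i=\operatorname{sign}w_i$ for all $i$, and
\[
|f(x^+)-f(x^-)|=4|\langle a_1a,w\rangle|=4\sum_i|w_i|\ge4.
\]
Otherwise choose $i$ and $k$ with $w_i=0$ and $|w_k|=1$. Replace the common $i$-th coordinate of $x^+$ and $x^-$ by $k+2$. The values of $S$ still agree, and the values of $f$ differ by $2|w_k|=2$.
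\end{proof}

\subsection{The last hidden layer}
\begin{prop}[Last-layer obstruction]\label{prop:last}
Let $n,m\ge2$, and let $P:I\to I^m$ be a continuous surjection. If an SN represents
\[
f_j(x)=P_j(x_1)+3x_2\qquad(j=0,\dots,m-1)
\]
exactly on $I^n$, then $d_L\ge m$.
\end{prop}

\begin{proof}
Let $h_r$ be the outputs of the last hidden layer. The output block gives $f_j=\Phi\circ u_j$, where
\[
u_j(x)=\sum_r\lambda_r\,\phi(h_r(x)+\eta j)+j.
\]
We first show that $u(I^n)$ has nonempty interior in $\R^m$.

For $1<t<3$, the level set $\{f_j=t\}$ is the graph $x_2=(t-P_j(x_1))/3$ over the other variables, so it is connected. Let $\vartheta_j(t)$ be the value of $u_j$ at the point of this graph whose other coordinates are zero. Then $\vartheta_j$ is continuous and $\Phi(\vartheta_j(t))=t$. Hence $\vartheta_j$ is strictly monotone, and $\Phi$ is injective on the open interval $\vartheta_j((1,3))$. The image of $\{f_j=t\}$ under $u_j$ is an interval that contains $\vartheta_j(t)$ and on which $\Phi$ is constant. It must therefore be a single point. Thus $u_j=\vartheta_j\circ f_j$ wherever $1<f_j<3$.

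On the slice $x_2=\frac12$, the map $f$ takes every value in $[\frac32,\frac52]^m$. So $u(I^n)$ contains the nondegenerate box $\prod_j\vartheta_j([\frac32,\frac52])$.

On the other hand, $u(I^n)$ lies in a translate of the Minkowski sum $\sum_r\lambda_r\Gamma$, where
\[
\Gamma=\bigl\{(\phi(t+\eta j))_{j=0}^{m-1}:\ t\in\R\bigr\}.
\]
Since $\phi$ is nondecreasing, the sum of the coordinates embeds $\Gamma$, with the $\ell^1$ metric, isometrically into $\R$. Hence $u(I^n)$ lies in a Lipschitz image of a subset of $\R^{d_L}$. Such a set has Hausdorff dimension at most $d_L$, so $d_L\ge m$.
\end{proof}

\begin{remark}[Lateral mixing]
The lateral mixing of \cite{hkms} applies a linear map to the arguments of $\Phi$. Both proofs are unaffected by this, so both lower bounds also hold when it is enabled.
\end{remark}

\begin{remark}[Input offsets]
Suppose that the inputs are first translated by $x_i\mapsto x_i+2i$. The proof of Lemma~\ref{lem:untie}, with $\eta=2n$ in the first block, then allows an arbitrary monotone first layer. Lemma~\ref{lem:acc} gives universality at width $n+m$ and exact universality at width $n+m+1$, and Proposition~\ref{prop:first} still applies. In this variant, the least width for scalar universality is $n$ or $n+1$.
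\end{remark}

\section{Limitations and future work}
Our bounds do not determine the minimal widths exactly. For scalar approximation by deep SNs, the minimum lies between $n$ and $\lfloor3n/2\rfloor+1$. Any reduction of the dimension in Lemma~\ref{lem:curves} would lower the upper bound by the same amount. For exact representation of scalar functions without input offsets, we have not gone below $2n+1$. We also do not know whether SNs require the logarithm in Theorem~\ref{thm:exact}(a).

The lower bounds do not cover residual connections in the first block or the output block. The upper bounds concern width and depth only, and give no useful estimate of the number of spline knots or of the numerical precision required.

\section{Conclusion}
Sprecher Networks of width $2n+1$ are universal for every depth and output dimension, which settles both conjectures of \cite{hkms}. With depth linear in $n$, the width for scalar approximation drops to $\lfloor3n/2\rfloor+1$. Exact representation also extends to all depths and output dimensions, but for $n\ge2$ the monotonicity of the inner functions forces at least one channel per output in the last hidden layer. This cost is asymptotically attained, already with one hidden layer, as $m/n\to\infty$.

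\end{document}
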